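\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[small,compact]{titlesec}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Gbar}{\overline{G}}
\newcommand{\LG}{\mathcal{L}_{\overline{G}}}
\newcommand{\Av}{\mathcal{S}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\est}{\widehat{\phi}_\lambda}
\newcommand{\bA}{\overline{\mathbf{A}}^M}
\newcommand{\bG}{\overline{\mathbf{G}}^M}
\newcommand{\bb}{\overline{\mathbf{b}}^M}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{H\arabic{assumption}}
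\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{Convergence of the adaptive RKHS estimator of a L\'evy density via an imaginary shift}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Yang, Lu, Gao, Wei and Duan for the adaptive reproducing kernel Hilbert space (RKHS) estimator of a L\'evy density. The estimator is the real part of the solution of a complex equation in which every discretized quantity appears linearly. Subtracting the corresponding continuum equation and taking the imaginary part of one inner product bounds the whole discretization error by $C(\Delta t+\Delta x)/\sqrt\lambda$, where $\lambda$ is the regularization parameter. This implies the original error bound and rates. It also removes the spectral decay assumption and the requirement that the exploration measure be uniform. For a source condition with exponent $0<\beta\le4$, it improves the rate from $(\Delta x)^{\beta/(\beta+4)}$ to $(\Delta x)^{\beta/(\beta+2)}$.

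\medskip\noindent\textbf{Keywords}: L\'evy density; adaptive RKHS; Tikhonov regularization; discretization error
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

We study how accurately the symmetric L\'evy density $\phi$ of the jump noise $L_t$ in
\[
dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t+dL_t
\]
can be recovered when $b$ and $\sigma$ are known and the probability density $p_t$ of $X_t$ is observed on a mesh. The Fokker--Planck equation is linear in $\phi$, so the data give an integral equation of the first kind. Both its kernel and its right-hand side carry discretization errors.

Data-adaptive RKHS regularization for such equations was introduced by Lu, Lang and An \cite{LLA}. Its behavior under random noise has been studied in the small-noise limit \cite{WLY} and in the large-sample limit \cite{LLZ}. For the L\'evy problem, Yang, Lu, Gao, Wei and Duan \cite[Theorem 3.2]{Y} proved a deterministic error bound in terms of the mesh sizes. Their proof, the only one we know of, discretizes the two variables in turn and expands each of the two resulting differences into three operator products. It then compares the effective dimensions of three operators through Schatten-norm estimates and Mirsky's inequality, and bounds these dimensions using spectral decay.

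The ideas we use are classical. Regularizing a self-adjoint equation by an imaginary shift of its spectrum is usually traced to Faddeeva \cite{F}; Ramm \cite{Ra} treats it in Hilbert space as an alternative to Tikhonov's method. Bounds of the form $(\text{data error}+\text{operator error})/\sqrt\lambda$ are well known for Tikhonov regularization with a perturbed operator \cite{VV,HKKR}, and \cite[Lemma 3.6]{Y} obtains this order for one part of the operator error. Our bias estimate is the standard one \cite{EHN}, also used in \cite{Y}. We prove everything that we need from these sources.

In this work, the imaginary shift serves as a way of writing the existing estimator. In its matrix formula, the discretized kernel and the inverse of the discretized exploration measure each occur several times. We show that the same estimator is
\[
\est=\re\widehat z,\qquad\text{where}\qquad(\widehat B+\im\sqrt\lambda\,\widehat\rho\,)\,\widehat z=\widehat g ,
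\]
and the symmetric operator $\widehat B$, the weight $\widehat\rho$ and the function $\widehat g$ are plain Riemann sums. Each occurs once, so their errors add. This has two consequences.
\begin{itemize}
\item The theorem of \cite{Y} follows from one subtraction and the Cauchy--Schwarz inequality. No semi-discrete estimator, eigenvalue perturbation inequality or upper bound on an effective dimension is needed.
\item The dominant term $\Delta x/\lambda$ of the original bound disappears, which gives a faster rate under fewer assumptions.
\end{itemize}

Section \ref{sec:setting} recalls the estimator. Section \ref{sec:conv} states the theorem and derives it from two elementary lemmas, and Section \ref{sec:concl} concludes. The lemmas are proved in Appendix \ref{sec:app}.

\paragraph{Preliminaries and notations.}
Fix $0<\delta<R_0<L$, and put $\Omega=[-L,L]$, $\Omega_{R_0}=[-L+R_0,L-R_0]$ and $I=(\delta,R_0]$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the complex space $L^2(I,dr)$, and $L^2_\rho=L^2(I,\rho\,dr)$. The imaginary unit is $\im$. A hat marks a discretized quantity. The letter $C$ denotes constants independent of $\lambda$, $\Delta x$ and $\Delta t$. For a family $u=(u_i)_{i=1}^N$ of functions on $\R$, set
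\[
\Av[u]=\frac1N\sum_{i=1}^N\int_\R u_i(x)\,dx .
\]

\section{The regression problem and its regularization}\label{sec:setting}

\subsection{Continuum data and the adaptive kernel}

Let $p_i=p_{t_i}$, $1\le i\le N$, be fixed snapshots of the density. For $x\in\Omega_{R_0}$ and $r\in I$, define
\[
Q_i(x,r)=p_i(x+r)+p_i(x-r)-2p_i(x),\qquad
f_i=\partial_tp_t|_{t=t_i}+(bp_i)'-\tfrac12(\sigma^2p_i)'' ,
\]
and let both be zero for $x\notin\Omega_{R_0}$. As in the analysis of \cite[Section 3]{Y}, jump sizes are restricted to $I$. Thus the true density $\phi^*$ satisfies the Fokker--Planck equation in the form
\begin{equation}\label{eq:model}
\int_IQ_i(x,r)\phi^*(r)\,dr=f_i(x).
\end{equation}
With $Z>0$ the normalizing constant of the exploration measure $\rho$, set
\begin{equation}\label{eq:three}
\rho(r)=\frac1Z\Av\big[|Q(\cdot,r)|\big],\qquad
G(r,s)=\Av\big[Q(\cdot,r)Q(\cdot,s)\big],\qquad
g(r)=\Av\big[Q(\cdot,r)f\big].
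\end{equation}
Let $B\phi(r)=\int_IG(r,s)\phi(s)\,ds$. By Fubini's theorem and \eqref{eq:model},
\begin{equation}\label{eq:B}
\langle B\phi,\phi\rangle=\Av\Big[\Big|\int_IQ(\cdot,r)\phi(r)\,dr\Big|^2\Big],\qquad g=B\phi^* .
\end{equation}
The adaptive reproducing kernel is $\Gbar(r,s)=G(r,s)/(\rho(r)\rho(s))$, and its integral operator on $L^2_\rho$ is
\[
\LG=\rho^{-1}B .
\]
Under the assumptions of Section \ref{sec:main}, $Q$ is bounded and $\rho$ is bounded above and away from zero. Hence the norms $\|\cdot\|$ and $\|\cdot\|_{L^2_\rho}$ are equivalent, and $\LG$ is self-adjoint, nonnegative and Hilbert--Schmidt on $L^2_\rho$.

\subsection{The estimator from discrete data}

Let $x_1<\dots<x_M$ be the grid of spacing $\Delta x$ on $\Omega_{R_0}$, endpoints included. As in \cite[Section 2.3]{Y}, the points $r_k=k\Delta x$, $k\le n$, partition $(0,R_0]$. Put $I_k=(r_{k-1},r_k]\cap I$ and keep only the nonempty cells.

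The value $\tilde f_i(x_j)$ is the finite difference version of $f_i(x_j)$. It uses $(p_{t_i+\Delta t}-p_{t_i})/\Delta t$ in time and central differences of $bp_i$ and $\sigma^2p_i$ in space. At $x_1$ and $x_M$, the central differences are replaced by the one-sided three-point and four-point formulas, respectively. Define the step functions
\[
\widehat Q_i(x,r)=Q_i(x_j,r_k),\qquad\widehat f_i(x)=\tilde f_i(x_j)\qquad\text{for }x\in[x_j,x_j+\Delta x),\ r\in I_k,
\]
equal to zero for all other $x$. Replacing $Q,f$ by $\widehat Q,\widehat f$ in \eqref{eq:three} gives the Riemann sums $\widehat\rho,\widehat G,\widehat g$. Let $\widehat B$ be the integral operator with kernel $\widehat G$. It is self-adjoint and nonnegative on $L^2(I,dr)$, just as $B$ is.

The estimator is defined on meshes for which $\widehat\rho>0$. Its basis functions are
\[
\phi_k(s)=\frac{\widehat G(r_k,s)}{\widehat\rho(r_k)\widehat\rho(s)},
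\]
and its Gram matrix, normal matrix and normal vector are
\[
\bG(k,l)=\phi_k(r_l),\qquad\bA(k,l)=\langle\widehat B\phi_l,\phi_k\rangle,\qquad\bb(k)=\langle\widehat g,\phi_k\rangle .
\]
Written as sums over cells, these are the arrays in \cite[(2.24)--(2.25)]{Y}, restricted to $I$. The estimator \cite[(2.23)]{Y}, denoted there by $\hat\phi_\lambda^{n,M}$, is
\begin{equation}\label{eq:est}
\est=\sum_k\widehat c_k\phi_k,\qquad\widehat{\mathbf c}=(\bA+\lambda\bG)^\dagger\,\bb ,
\end{equation}
where $\dagger$ is the pseudo-inverse.

\section{Convergence of the estimator}\label{sec:conv}

\subsection{Main results}\label{sec:main}

We keep the background regularity on which the constants of \cite{Y} depend. Namely, $b\in W^{2,\infty}(\Omega_{R_0})$ and $\sigma^2\in W^{3,\infty}(\Omega_{R_0})$, all times lie in a bounded interval, and $\partial_t^2p$ is uniformly bounded on the sets $\Omega_{R_0}\times[t_i,t_i+\Delta t]$. In \cite{Y}, the bounds on $b$ and $\sigma^2$ enter in Remark 3.4, and the bound on $\partial_t^2p$ enters in the proof of Lemma 3.7. That proof also uses a fourth derivative in space, which we do not need.

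\begin{assumption}[Regularity]\label{H1}
We have $p_i\in W^{3,\infty}(\Omega_{R_0})$ and $\partial_tp_t|_{t=t_i}\in W^{1,\infty}(\Omega_{R_0})$, and $p_i$ is bounded and Lipschitz on each component of $\Omega\setminus\Omega_{R_0}$, all uniformly in $i$.
\end{assumption}

\begin{assumption}[Exploration]\label{H2}
$\rho\ge\rho_0>0$ on $I$.
\end{assumption}

\begin{assumption}[Source condition]\label{H3}
There are $\beta\ge0$ and $w\in L^2_\rho$ such that $\phi^*=\LG^{\beta/2}w$ and $\|w\|_{L^2_\rho}\le R$.
\end{assumption}

These follow from Assumptions H1$'$, H2 and H3 of \cite{Y}, which require in addition that $p_i$ vanish outside $\Omega_{R_0}$ and that $\rho\equiv\rho_0$. Let $C_1$ be any upper bound for the operator norm of $\LG$. With $0^0=1$, put
\[
\theta=\min\{\beta/4,1\},\qquad
C(\beta,C_1)=\begin{cases}\theta^\theta(1-\theta)^{1-\theta},&0\le\beta\le4,\\ C_1^{\beta/2-2},&\beta>4.\end{cases}
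\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{H1}--\ref{H3} hold. For $0<\lambda\le1$, the estimator \eqref{eq:est} satisfies
\begin{equation}\label{eq:main}
\|\est-\phi^*\|_{L^2_\rho}\le C(\beta,C_1)R\lambda^\theta+C\,\frac{\Delta t+\Delta x}{\sqrt\lambda}.
\end{equation}
\end{theorem}

Parts (a) and (b) of the next corollary are the two assertions of \cite[Theorem 3.2]{Y}. No condition on the decay of the eigenvalues is imposed.

\begin{corollary}\label{cor:main}
Let Assumptions \ref{H1}--\ref{H3} hold, and let $\mathcal N(\lambda)=\operatorname{Tr}\big(\LG^2(\LG^2+\lambda)^{-1}\big)$.
\begin{itemize}
\item[\rm(a)] For $0<\lambda\le1$, with constants that do not depend on $\lambda,\Delta x,\Delta t$,
\begin{align*}
\|\est-\phi^*\|_{L^2_\rho}\le{}&C(\beta,C_1)R\lambda^\theta
+C_a(\Delta t+\Delta x+\Delta x^2)\Big(\sqrt{\frac{\mathcal N(\lambda)}\lambda}+\sqrt{\frac{\Delta x}{\lambda^2}}\Big)\\
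&+C_b\frac{\Delta x}\lambda+C_d\frac{\Delta x^2}\lambda\sqrt{\frac{\mathcal N(\lambda)}\lambda}
+C_e\frac{\Delta x}{\lambda^{1/2}}+C_f\frac{\Delta x^2}{\lambda^{3/2}}+C_g\frac{\Delta x^{5/2}}{\lambda^2}.
\end{align*}
One may take $C_b=C_d=C_e=C_f=C_g=0$.
\item[\rm(b)] If $\Delta t\le\Delta x\to0$ and $\lambda\asymp(\Delta x)^{1/(1+\theta)}$, the error is $O((\Delta x)^{\theta/(1+\theta)})$. The exponent is $\beta/(\beta+4)$ for $0<\beta\le4$ and $1/2$ for $\beta>4$.
\item[\rm(c)] If $\Delta t\le\Delta x\to0$ and $\lambda\asymp(\Delta x)^{2/(1+2\theta)}$, the error is $O((\Delta x)^{2\theta/(1+2\theta)})$. The exponent is $\beta/(\beta+2)$ for $0<\beta\le4$ and $2/3$ for $\beta>4$.
\end{itemize}
\end{corollary}

\begin{remark}[Comparison of rates]
For eigenvalues decaying like $k^{-2\varsigma}$, the exponents $\frac{2\beta\varsigma}{2\beta\varsigma+4\varsigma+1}$ for $\beta\le4$ and $\frac{8\varsigma}{12\varsigma+1}$ for $\beta>4$ are derived in \cite[Remark 3.3]{Y} by neglecting the numerical error. The exponents in {\rm(c)} are larger for every $\varsigma$, and they include that error.
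\end{remark}

\subsection{Error decomposition and proof of the main results}

Write $\mu=\sqrt\lambda$. We use two lemmas, proved in Appendix \ref{sec:lemmas}. The first rewrites the normal equations, and the second is the first-order accuracy of Riemann sums.

\begin{lemma}[Shifted form of the estimator]\label{lem:shift}
There is $\widehat z\in L^2(I,dr)$ such that
\begin{equation}\label{eq:zhat}
(\widehat B+\im\mu\widehat\rho\,)\,\widehat z=\widehat g,\qquad\re\widehat z=\est .
\end{equation}
\end{lemma}

\begin{lemma}[Riemann sums]\label{lem:riemann}
Under Assumptions \ref{H1} and \ref{H2},
\[
\|\widehat G-G\|_\infty+\|\widehat\rho-\rho\|_\infty\le C\Delta x,\qquad\|\widehat g-g\|_\infty\le C(\Delta t+\Delta x).
\]
Moreover, there is $m>0$ such that $\widehat\rho\ge m$ on every mesh for which the estimator is defined.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $z=(\LG+\im\mu)^{-1}\LG\phi^*$. Since $\rho\LG=B$, $B\phi^*=g$, and $|s/(s+\im\mu)|\le1$ for real $s$, we have
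\begin{equation}\label{eq:z}
(B+\im\mu\rho)z=g,\qquad\|z\|_{L^2_\rho}\le\|\phi^*\|_{L^2_\rho}\le C_1^{\beta/2}R .
\end{equation}
With $e=\widehat z-z$, the error is
\[
\est-\phi^*=\re e+(\re z-\phi^*).
\]

\emph{Step 1: discretization error.} Subtracting \eqref{eq:z} from \eqref{eq:zhat} gives
\[
(\widehat B+\im\mu\widehat\rho\,)e=(\widehat g-g)+(B-\widehat B)z+\im\mu(\rho-\widehat\rho\,)z=:d .
\]
By Lemma \ref{lem:riemann}, the bound on $z$ and $\mu\le1$, we have $\|d\|\le C(\Delta t+\Delta x)$. Because $\langle\widehat Be,e\rangle$ is real,
\[
\mu m\|e\|^2\le\mu\int_I\widehat\rho\,|e|^2\,dr=|\operatorname{Im}\langle d,e\rangle|\le\|d\|\,\|e\| .
\]
Hence $\|\re e\|_{L^2_\rho}\le C\|e\|\le C(\Delta t+\Delta x)/\mu$.

\emph{Step 2: regularization error.} The operator $\LG$ and the function $\phi^*$ are real, so $\re z=(\LG^2+\lambda)^{-1}\LG^2\phi^*$. By Assumption \ref{H3} and the spectral theorem,
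\[
\|\re z-\phi^*\|_{L^2_\rho}=\big\|\lambda(\LG^2+\lambda)^{-1}\LG^{\beta/2}w\big\|_{L^2_\rho}
\le R\sup_{0\le t\le C_1^2}\frac{\lambda t^{\beta/4}}{t+\lambda}\le C(\beta,C_1)R\lambda^\theta .
\]
For $\beta\le4$, the last step is the weighted AM--GM inequality $t^\theta\lambda^{1-\theta}\le\theta^\theta(1-\theta)^{1-\theta}(t+\lambda)$. For $\beta>4$, it follows from $t^{\beta/4}/(t+\lambda)\le t^{\beta/4-1}$. Adding the two steps proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Since $\rho>0$, the kernel $Q$ is not zero almost everywhere, so $\LG\ne0$ by \eqref{eq:B}. Thus $\mathcal N(\lambda)\ge\mathcal N(1)>0$ for $\lambda\le1$, and \eqref{eq:main} gives (a) with $C_a=C/\sqrt{\mathcal N(1)}$. If $\Delta t\le\Delta x$, the error is at most $C(\lambda^\theta+\Delta x/\sqrt\lambda)$. In case (b), $\Delta x/\sqrt\lambda\le\Delta x/\lambda\asymp\lambda^\theta$. In case (c), $\Delta x/\sqrt\lambda\asymp\lambda^\theta$. In both cases the error is $O(\lambda^\theta)$, as claimed.
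\end{proof}

\begin{remark}[The discrete weight]
The operator formula in \cite[Lemma 3.1]{Y} identifies $\widehat\rho$ with $\rho\equiv\rho_0$, whereas we have kept the Riemann sum $\widehat\rho$. Our proof also covers that version, on every mesh. Indeed, Lemma \ref{lem:shift} holds for any positive weight that is constant on cells, and in Step 1 the last term of $d$ vanishes and $m=\rho_0$.
\end{remark}

\section{Conclusion}\label{sec:concl}

The adaptive RKHS estimator is the real part of the solution of a symmetric equation with an imaginary shift. In this form, the quadrature and finite difference errors enter additively and are amplified by at most $C/\sqrt\lambda$. This proves the convergence theorem of \cite{Y} and improves its rate, with no assumption on spectral decay. We do not claim that the improved exponent is optimal.

\appendix
\section{Appendix: proofs and complements}\label{sec:app}

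\subsection{Proofs of the two lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:shift} (Shifted form of the estimator)]
The matrices $\bA$ and $\bG$ are positive semi-definite, so $\ker(\bA+\lambda\bG)\subset\ker\bG$. Hence the range of $\bA+\lambda\bG$ contains the range of $\bG$. The latter contains $\bb$, because $\bb(k)=\sum_l\bG(k,l)\,\widehat g(r_l)|I_l|$. Therefore $(\bA+\lambda\bG)\widehat{\mathbf c}=\bb$. Row $k$ of this system reads
\[
\langle\widehat B\est-\widehat g,\phi_k\rangle+\lambda\est(r_k)=0 .
\]
Define the real function $v=(\widehat B\est-\widehat g)/(\mu\widehat\rho\,)$. By the definition of $\phi_k$, the inner product above equals $\mu(\widehat Bv)(r_k)/\widehat\rho(r_k)$. All these functions are constant on cells, so on $I$ we have
\[
\widehat B\est-\mu\widehat\rho\,v=\widehat g,\qquad\widehat Bv+\mu\widehat\rho\,\est=0 .
\]
These are the real and imaginary parts of the equation in \eqref{eq:zhat} for $\widehat z=\est+\im v$.
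\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:riemann} (Riemann sums)]
Each difference formula for a space derivative of order $\ell\in\{1,2\}$ uses at most four adjacent nodes of $\Omega_{R_0}$, has weights $O(\Delta x^{-\ell})$, and is exact on polynomials of degree at most $\ell$. It is applied to a function in $W^{\ell+1,\infty}(\Omega_{R_0})$, so its error is $O(\Delta x)$ by Taylor's theorem. The time difference has error $O(\Delta t)$. Since $f_i$ is Lipschitz on $\Omega_{R_0}$, we get $|\widehat f_i-f_i|\le C(\Delta t+\Delta x)$ there. In particular, $f_i$ and $\widehat f_i$ are uniformly bounded, as are $Q_i$ and $\widehat Q_i$.

Fix $r\in I$ and let $x\in\Omega_{R_0}$. Passing from $Q_i(x,r)$ to $\widehat Q_i(x,r)$ moves each argument of $p_i$ by at most $2\Delta x$. By Assumption \ref{H1}, $|\widehat Q_i(x,r)-Q_i(x,r)|\le C\Delta x$ unless $x+r$ or $x-r$ lies within $2\Delta x$ of an endpoint of $\Omega_{R_0}$. These exceptional $x$ form a set of measure at most $16\Delta x$. Outside $\Omega_{R_0}$, all four functions vanish except on one cell of length $\Delta x$. Integrating in $x$ gives, uniformly in $r$,
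\begin{equation}\label{eq:L1}
\Av\big[|\widehat Q(\cdot,r)-Q(\cdot,r)|\big]\le C\Delta x,\qquad\Av\big[|\widehat f-f|\big]\le C(\Delta t+\Delta x).
\end{equation}
The integrands in \eqref{eq:three} are an absolute value and two products of bounded functions, so \eqref{eq:L1} yields the three stated bounds.

It follows that $\widehat\rho\ge\rho_0/2$ whenever $\Delta x\le h_0$, for some $h_0>0$. Since $R_0/\Delta x$ is an integer, there are only finitely many coarser meshes. On each one for which the estimator is defined, $\widehat\rho$ is a positive step function. This gives $m$.
\end{proof}

\subsection{Two complements}

Nothing in this subsection is used in the proofs above.

\begin{remark}[Uniformity in the snapshots]
For $\Delta x\le h_0$, and for every mesh if $\widehat\rho$ is replaced by $\rho\equiv\rho_0$, the constant in \eqref{eq:main} depends on the snapshots only through $Z$, $\rho_0$ and the regularity bounds. The same holds for $C_a$. Indeed, $G(r,r)\ge(Z\rho_0)^2/|\Omega_{R_0}|$ by Cauchy--Schwarz, and $G$ is uniformly Lipschitz by the argument for \eqref{eq:L1}. Testing $B$ on the indicator of a short interval therefore gives a uniform positive lower bound for the norm of $\LG$, and hence for $\mathcal N(1)$. So $N$ and the times $t_i$ may vary with $\Delta t$ as long as these bounds are uniform.
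\end{remark}

If the densities are smooth across the endpoints of $\Omega_{R_0}$, the cutoff $\delta$ can be removed.

\begin{proposition}[All jump sizes]
Take $I=(0,R_0]$. Suppose in addition that the $p_i$ lie in $W^{3,\infty}(\Omega)$, and replace Assumption \ref{H2} by $\rho(r)\ge cr^2$ with $c>0$. Then \eqref{eq:main} still holds.
\end{proposition}

\begin{proof}
The function $Q_i(x,r)/r^2=\int_{-1}^1(1-|s|)\,p_i''(x+sr)\,ds$ is bounded and Lipschitz on $\Omega_{R_0}\times I$, and so is $Q_i/r$. In particular, $\rho\le Cr^2$ and $\Gbar$ is bounded. Lemma \ref{lem:shift}, \eqref{eq:z} and Step 2 are unchanged.

Put $\widehat r=r_k$ on $I_k$. Build $B_1,g_1$ from $Q/r$ in place of $Q$, and $\widehat B_1,\widehat g_1$ from $\widehat Q/\widehat r$ in place of $\widehat Q$. Let $\rho_1=\rho/r^2\ge c$ and $\widehat\rho_1=\widehat\rho/\widehat r^{\,2}$. The proof of Lemma \ref{lem:riemann}, applied to $Q/r$ and $Q/r^2$, gives its conclusions for these quantities. Dividing \eqref{eq:z} by $r$ and \eqref{eq:zhat} by $\widehat r$, we obtain
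\[
(B_1+\im\mu\rho_1)(rz)=g_1,\qquad(\widehat B_1+\im\mu\widehat\rho_1)(\widehat r\,\widehat z)=\widehat g_1 .
\]
Since $\|rz\|\le C$, Step 1 gives $\|\widehat r\,\widehat z-rz\|\le C(\Delta t+\Delta x)/\mu$. Also $\im\mu z=\LG(\phi^*-z)$ and $\Gbar$ is bounded, so $\|z\|_\infty\le C/\mu$. Finally, $\rho\le C\widehat r^{\,2}$ yields
\[
\|\widehat z-z\|_{L^2_\rho}\le C\|\widehat r\,\widehat z-rz\|+C\|(\widehat r-r)z\|\le C(\Delta t+\Delta x)/\mu ,
\]
which is the required bound on the discretization error.
\end{proof}

\end{document}
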